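# Unsupervised Risk Estimation and Learning in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to estimate the risk of a structured predictor from unlabeled data when the labels form a Markov random field with cycles, and each label is seen once through its own unknown noisy channel. The method applies to lattices and to graphs of girth at least five, at any temperature, and the predictor may be a black box. For pairwise models with invertible potentials and channels, we prove that girth five and minimum degree two identify the graph and all the channels. Girth four does not suffice. For bounded degree and fixed non-degeneracy constants, an unknown graph on $n$ vertices can be recovered from $O(\log n)$ samples in time $O(n^2\log n)$, as it can when the labels are observed. Finally, almost every pairwise model on any given graph of minimum degree at least seven is identifiable. Our main tool is a linear moment condition that replaces three conditionally independent views.

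## 1 Introduction

Can we tell how well a structured predictor is doing without seeing any labels? This is the problem of *unsupervised risk estimation* (Donmez et al., 2010): we want $R(\theta)=\mathbf E_{p^*}[L(\theta;x,y)]$, and we have samples of $x$ alone. Steinhardt and Liang (2016) solved it when $x$ splits into three views that are independent given $y$. They extended the solution to hidden Markov models and asked about more general graphical models.

We answer this question for *hidden Markov random fields*, the classical model of image analysis (Geman and Geman, 1984). The labels $y_v$ are Markov with respect to a graph $G$, and each emits one observation $x_v$.

As an illustration, let $y$ be an Ising model on an unknown bounded-degree graph, and flip each spin with an unknown probability that depends on the site and on the spin. The flip rates may be as high as $49\%$, and correlations need not decay with distance. If every vertex has at least two neighbors and there is no cycle of length three or four, we recover the graph and every flip rate from $O(\log n)$ noisy samples. We can then estimate the Hamming error of any predictor. When the graph is known, the method also covers lattices.

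Why are cycles an obstacle? In a chain, conditioning on $y_j$ separates the past, the future and $x_j$, which gives three views. Around a cycle the two sides of $j$ remain dependent. This leaves two views, $x_j$ and everything else, and these determine the channel at $j$ only up to a change of basis.

We fix the basis by looking at linear operators on the probability tensor. Reweighting the distribution by a function of $y_j$ has the same effect as a certain operator on the other vertices around any one neighbor of $j$. Operators on disjoint sets of vertices commute. If two neighbors of $j$ give disjoint sets, this forces every operator at $j$ that can be moved in this way to be a reweighting. We can therefore find the reweightings by solving linear equations, and their eigenvectors give the channel.

Section 2 presents the framework and the risk estimator. Section 3 treats short cycles and dense graphs. Section 4 contains our main results, on identifying and learning the model when the graph is unknown. Proofs not given in the text are in the appendices.

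**Related Work.** Spectral methods learn hidden Markov models and latent trees with invertible transition matrices (Chang, 1996; Mossel and Roch, 2006; Anandkumar et al., 2012). Chaganty and Liang (2014) allow cycles but require three views of each hidden variable. One can sometimes obtain three views by treating a whole separator as one variable, in the manner of Allman et al. (2009). The resulting rank conditions restrict the parameters: for the four neighbors of a pixel in an Ising model, they fail whenever two couplings are equal. Anandkumar and Valluvan (2013) allow entirely unobserved vertices, but need large girth and correlation decay. Frigessi and Piccioni (1990) treat the homogeneous two-dimensional Ising model with a single flip rate.

With observed labels, bounded-degree graphs can be learned efficiently at any temperature (Bresler, 2015; Hamilton et al., 2017; Klivans and Meka, 2017). Noise can be tolerated if it is small (Bresler et al., 2013) or if its rate is known (Goel et al., 2019). For large unknown noise, graph recovery has been studied for trees (Katiyar et al., 2020; Casanellas et al., 2024) and for Gaussian models (Zahin et al., 2022). We know of no earlier guarantee for discrete models that allows cycles, large unknown noise and long-range correlation together.

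Several of our tools have precedents. The local structure that we use is a block-term decomposition (De Lathauwer, 2008), and our diagonalization step follows Anandkumar et al. (2012). Moving operators through a tensor network is standard in quantum information (e.g., Molnar et al., 2018), where girth five also appears in work on local equivalence of graph states (Zeng et al., 2007). The screening step in Appendix D adapts the greedy method of Bresler (2015) and Hamilton et al. (2017).

## 2 Framework and Estimation Algorithm

Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. Write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Each label $y_v$ lies in $[k]$, with $k\ge2$, and each $x_v$ lies in an arbitrary space. We receive $m$ independent samples of $x$.

**Assumption 1 (Hidden Markov random field).** *Under $p^*$, each $y_v$ is independent of the remaining labels given $y_{N(v)}$. Given $y$, the $x_v$ are independent, and the law of $x_v$ depends only on $y_v$.*

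For a neighbor $i$ of $j$, we call $N[i]\setminus\{j\}$ a *branch* at $j$. We call $j$ a *midpoint* if it has two disjoint branches. Equivalently, $j$ is the only common neighbor of two non-adjacent vertices.

**Example 1 (Chains).** Every interior vertex of a path is a midpoint. The three-view model is a path on three vertices whose labels are always equal.

**Example 2 (Lattices).** Every pixel of a rectangular grid, other than the four corners, is a midpoint: take two opposite neighbors. More generally, join points of $\mathbf Z^d$ whose difference lies in a finite symmetric set $F$. If $u$ is an extreme point of the convex hull of $F$, then $j$ is the only common neighbor of the non-adjacent vertices $j\pm u$.

**Example 3 (Girth five).** If $G$ has no cycle of length three or four, the branches at each vertex are pairwise disjoint. Every vertex of degree at least two is then a midpoint.

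We consider losses of the form
$$L(\theta;x,y)=\frac1N\sum_{t=1}^N f_t(\theta;x,y_{C_t}),\qquad |f_t|\le1,$$
where each $C_t$ consists of at most $s$ midpoints, $s\geq 1$. Each term may depend on all of $x$ in any way. For example, the Hamming loss of a neural network on the midpoints has $s=1$.

As in earlier work, we summarize each observation by a vector. Let $h_v(x_v)$ be a probability vector in $\mathbf R^k$, such as a one-hot noisy label or the output of a weak local classifier. The unknown *channel matrix* is
$$(M_v)_{ab}=\mathbf E[h_v(x_v)_a\mid y_v=b].$$
Let $p_U$ be the law of $y_U$, viewed as a tensor, and let $h_U=\bigotimes_{v\in U}h_v$ and $M_U=\bigotimes_{v\in U}M_v$. From data we can estimate
$$P_U:=\mathbf E[h_U(x)]=M_U\,p_U .$$

We write $\|\cdot\|$ for the entrywise $\ell^1$-norm of a tensor and for the induced norm of an operator. For an edge $ij$ and a configuration $z$ of $N(i)\setminus\{j\}$, define
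$$K^{ij}_z(a,b)=p^*(y_i=a\mid y_j=b,\ y_{N(i)\setminus\{j\}}=z).$$
We suppose that we know positive numbers $\lambda,\alpha,\pi_{\min}$ such that, for all indices,
$$\|M_v^{-1}\|\le1/\lambda,\qquad \|(K_z^{ij})^{-1}\|\le1/\alpha,\qquad p^*(y_v=a)\ge\pi_{\min}.\tag{1}$$

**Caveat: Label names.** Renaming the states at a vertex does not change the law of $x$, so our estimates hold up to one renaming per vertex. The names can be read off if each column of $M_v$ has its largest entry on the diagonal, by a margin exceeding the estimation error.

**Theorem 1.** *Suppose that Assumption 1 and (1) hold and that $G$ is known. Let $\epsilon,\delta\in(0,1)$. From*
$$m=\left(\frac{(k/\lambda)^{\Delta}}{\alpha\,\pi_{\min}}\right)^{O(s)}\frac{\log(2n/\delta)}{\epsilon^2}$$
*samples, with probability $1-\delta$, we can estimate $R(\theta)$ and the channel of every midpoint to error $\epsilon$, up to label names. The running time is polynomial in $n$, $N$, $m$ and $k^{\Delta+s}$.*

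Here $\lambda$ measures how informative an observation is, and $\alpha$ how strongly a label depends on each neighbor. They play the role of the rank conditions for hidden Markov models. In an Ising model with couplings at least $J_{\min}$ and local fields at most $w$ in absolute value, we can take $\alpha=J_{\min}e^{-2w}/2$. The theorem allows higher-order interactions, and the algorithm never performs inference in the graphical model.

**Proof of Theorem 1.** We give the argument for exact moments here and bound the errors in Appendix A. A subscript on an operator indicates the coordinates on which it acts. A matrix $X$ at $j$ *transfers* to a finite set $S\not\ni j$ if there is an operator $Y$ with $X_jp_U=Y_Sp_U$ for all finite $U\supseteq S\cup\{j\}$. We abbreviate this as $Xp=Yp$.

**Lemma 1.** *Every diagonal matrix $D$ at $j$ transfers to every branch at $j$, by an operator of norm at most $\|D\|/\alpha$.*

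*Proof.* Let the branch be $N[i]\setminus\{j\}$. For $U\supseteq N[i]$ we have $p_U(y)=K_z(y_i,y_j)\,p_{U\setminus\{i\}}(y)$, where $z=y_{N(i)\setminus\{j\}}$. Let $Y$ leave $z$ fixed and act on coordinate $i$ by $K_zDK_z^{-1}$. Both $Y$ and $D_j$ replace $K_z$ by $K_zD$. ∎

**Lemma 2.** *If $X$ at $j$ transfers to a set disjoint from some branch at $j$, then $X$ is diagonal.*

*Proof.* Let $Xp=Yp$. Put $D=e_ae_a^\top$, and let $Dp=Y'p$ with $Y'$ acting on the branch. Operators on disjoint coordinates commute, so
$$XDp=Y'Xp=Y'Yp=YDp=DXp.$$
Applying $Y'$ once more gives $(XD-DX)Dp=0$. Now $Dp$ is $e_a$ tensored with a nonzero tensor. Hence $Xe_a=DXe_a$, which is a multiple of $e_a$. ∎

Let $S,S'$ be disjoint branches at $j$, and put $U=\{j\}\cup S\cup S'$. The two proofs use only $p_U$. After conjugating by $M_U$, they show that the linear equation
$$X_jP_U=Y_SP_U\tag{2}$$
has a solution $Y$ exactly when $M_j^{-1}XM_j$ is diagonal. The further constraint $\mathbf 1^\top X=g^\top$ selects $X=M_j\operatorname{diag}(M_j^\top g)M_j^{-1}$. For random $g$, its eigenvectors are the columns of $M_j$.

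To obtain the risk, regard $P_{\{j\}\cup S}$ as a matrix $Q_j$ with $k$ rows, and solve $Q_j\omega_{j,a}=M_je_a$. Weighting a sample by $\langle\omega_{j,a},h_S(x)\rangle$ simulates a draw of $x_j$ given $y_j=a$. For a loss term $f(x,y_C)$, take independent samples $x$ and $(x^j)_{j\in C}$. Let $\tilde x$ be $x$ with coordinate $j$ replaced by $x^j_j$ for each $j\in C$. Writing $S_j$ for the branch chosen at $j$, an unbiased estimate of $\mathbf E[f]$ is
$$\sum_{a\in[k]^C}f(\tilde x,a)\prod_{j\in C}\big(M_j^{-1}h_j(x_j)\big)_{a_j}\,\big\langle\omega_{j,a_j},h_{S_j}(x^j)\big\rangle.\tag{3}$$

> **Algorithm 1.** Estimating $R(\theta)$ from unlabeled data. Let $\kappa=\lambda^{-\Delta}/\alpha$. Run steps 1–4 for each midpoint $j$.
>
> 1. Compute the empirical moment $\hat P_U$ from half of the samples.
> 2. For each of $\lceil\log(3n/\delta)\rceil$ uniform vectors $g\in[-1,1]^k$, minimize $\|(X_j-Y_S)\hat P_U\|$ subject to $\mathbf 1^\top X=g^\top$ and $\|X\|,\|Y\|\le\kappa$. This is a linear program.
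> 3. Keep the $X$ whose smallest eigenvalue gap is largest. Its eigenvectors, scaled to sum to one, form $\hat M_j$.
> 4. Let $\hat\omega_{j,a}$ minimize $\|\hat Q_j\omega-\hat M_je_a\|$ subject to $\|\omega\|_\infty\le\kappa/\pi_{\min}$.
> 5. Using $\hat M$ and $\hat\omega$, average (3) over the loss terms and over disjoint groups of $s+1$ of the remaining samples.

## 3 Extensions

We next ask what happens at vertices that are not midpoints. A *pairwise model* has
$$p^*(y)\propto\prod_{uv\in E}\psi_{uv}(y_u,y_v),$$
with strictly positive matrices $\psi_{uv}=\psi_{vu}^\top$. External fields are absorbed into the edges.

**Extension 1 (Short Cycles).** A single cycle of length four can make the risk unidentifiable, however large the graph is. Take labels in $\{\pm1\}$. Let $c$ and $d$ each have exactly the neighbors $a$ and $b$, and let these four edges contribute
$$(1+ty_ay_c)(1+ty_by_c)(1+ty_ay_d)(1-ty_by_d)\ \propto\ 1+\frac{t}{1+t^2}\big[(y_a+y_b)y_c+(y_a-y_b)y_d\big].$$
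The rest of the model is arbitrary. Obtain $x_c$ and $x_d$ by flipping $y_c$ and $y_d$ independently with probability $(1-\rho)/2$. The law of $x$ then depends on $(t,\rho)$ only through $\rho t/(1+t^2)$. So $(t,\rho)=(\frac13,1)$ and $(\frac12,\frac34)$ cannot be distinguished. The prediction $\hat y_c=x_c$ has error $0$ in the first model and $1/8$ in the second.

The same values work for a triangle. Delete $d$, and absorb the resulting factor $1+t^2y_ay_b$ into an edge $ab$. At a leaf with potential $1+ty_ay_c$, only $\rho t$ is identified.

**Extension 2 (Dense Graphs).** Once every label has seven neighbors, such failures are confined to a null set of parameters, however the neighbors are connected to one another.

**Theorem 2.** *Let $G$ be any finite graph of minimum degree at least $7$. For Lebesgue-almost all potentials $\psi$, and for all invertible channels $M_v$, the following holds. Every pairwise model on $G$ with invertible channels and the same moment tensor $P_V$ has the same channels and label distribution, up to label names.*

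This includes the complete graph on eight or more vertices, which imposes no conditional independence among the labels. The proof, in Appendix B, recovers the channels from the tangent space of the model. It does not give an efficient algorithm.

**Summary.** A condition on short cycles is needed for a guarantee that covers all parameters. For identifiability at almost all parameters, a constant minimum degree is enough.

## 4 From Estimation to Learning

We now suppose that $G$ is unknown. It is no longer enough to solve (2), since we do not know the branches and a wrong choice of sets may produce a wrong basis. We must exclude the possibility that a different graph, combined with different noise at every vertex, gives the same observations.

For the algorithm we will need to exclude this on infinite graphs too. A *regular field* on a countable set $V$ consists of:

- a graph of bounded degree, minimum degree at least two and girth at least five;
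- a strictly positive invertible matrix $\psi_{uv}$ for each edge;
- a law $p$ on $[k]^V$ with $p(y_v\mid y_{V\setminus\{v\}})\propto\prod_{u\in N(v)}\psi_{vu}(y_v,y_u)$ for every $v$.

**Theorem 3.** *Let $p$ and $q$ be regular fields on $V$, with graphs $G$ and $G'$. Suppose that $q_U=(\bigotimes_{v\in U}T_v)\,p_U$ for all finite $U$, where each $T_v$ is a real invertible matrix whose columns sum to one. Then $G=G'$, and every $T_v$ is a permutation matrix.*

Two hidden models with the same moments satisfy the hypothesis with $T_v=(M'_v)^{-1}M_v$. The graph and the channels are therefore identified, with no exceptional parameters. By Extension 1, neither the girth bound nor the minimum degree can be lowered.

The proof, in Appendix C, has two steps. First, if $T_v$ is a permutation at one vertex, then it is a permutation at all neighbors of that vertex. Second, at a vertex of largest degree, a branch of the competing graph is only just large enough to meet every branch, as Lemma 2 requires. Positivity of the potentials rules out this remaining configuration.

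**Learning from local moments.** For a finite-sample result we make the conditions uniform.

**Assumption 2 (Bounded pairwise model).** *The labels follow a pairwise model on a graph of girth at least five, with all degrees between $2$ and $\Delta$. Each $\psi_{uv}$ has entries in $[e^{-\beta},e^\beta]$ and smallest singular value at least $e^{-\beta}$. Each channel satisfies $\|M_v^{-1}\|\le1/\lambda$.*

**Theorem 4.** *For all $k,\Delta,\beta,\lambda$ there are a constant $C$ and an algorithm with the following guarantee. Suppose that Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. Given $m=C\log(2n/\delta)/\epsilon^2$ unlabeled samples, the algorithm runs in time $Cn^2m$. With probability $1-\delta$ it outputs $G$ exactly, together with every $M_v$ and every $p^*(y_v\mid y_{N(v)})$ to error $\epsilon$, up to label names.*

The algorithm first finds a bounded-degree graph containing $G$, by running a greedy search under every guess for a constant number of channels. It then fits a model separately on each ball of constant radius in that graph. Theorem 3 implies that each fit has the correct edges at its center. Appendix D gives the details.

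**Interpretation.** The $\log n$ dependence is optimal even with labels: there are $e^{\Omega(n\log n)}$ Hamiltonian cycles, and a sample of $y$ carries at most $n\log k$ nats. The constant $C$ comes from a compactness argument, and we do not have an explicit bound on it. Once $G$ is found, the explicit bound of Theorem 1 applies.

**Summary.** Under Assumptions 1 and 2, unlabeled data suffice to learn the graph, the label distribution and the channels, and to estimate the risk of any predictor.

## 5 Discussion

Three independent views are one way to single out a basis for a hidden variable. Two disjoint branches are another, and they are available in many graphs with cycles. This extends unsupervised risk estimation from chains to random fields, and extends structure learning under unknown noise from trees to leafless graphs of girth five.

Our results require that every label emit an informative observation, and that the observations be independent given the labels. We have not evaluated the algorithms empirically. Two questions remain.

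**Open question.** Can the constant in Theorem 4 be made singly exponential in $\Delta$, as it is when the labels are observed?

**Open question.** Can the dense models of Theorem 2 be learned in polynomial time after a small random perturbation of their potentials?

## A Proof of Theorem 1

**Moments.** Each $U$ has at most $2\Delta+1$ vertices, and $h_U(x)$ is a probability vector. An average of $m'$ samples therefore has expected error at most $\sqrt{k^{|U|}/m'}$. By McDiarmid's inequality, $O((k^{2\Delta+1}+\log(2n/\delta))/\eta^2)$ samples give $\|\hat P_U-P_U\|\le\eta$ at all midpoints, with probability $1-\delta/3$. We choose $\eta$ so that
$$\epsilon_1:=\frac{128k^3\kappa^3\eta}{\lambda^2\pi_{\min}}=\frac{\lambda\epsilon}{32sk}.$$

**The linear program.** Fix $j$. Write $M=M_j$, $P=P_U$, $\mu_a=Me_a$ and $d_a=g^\top\mu_a\in[-1,1]$. By Lemma 1, equation (2) has an exact solution satisfying the constraints of step 2. Its residual on $\hat P_U$ is at most $2\kappa\eta$. The minimizer $(X,Y)$ therefore satisfies $\|(X-Y)P\|\le4\kappa\eta$.

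Let $Z=Me_ae_a^\top M^{-1}$. Lemma 1 gives $Y'$ on $S'$ with $ZP=Y'P$ and $\|Z\|,\|Y'\|\le\kappa$. Put $H=XZ-ZX$. Commuting operators on disjoint coordinates, we obtain
$$HP=(Y'-Z)(X-Y)P,\qquad HZP=Y'HP.$$
Thus $\|HZP\|\le8\kappa^3\eta$. The tensor $ZP$ is $\mu_a$ tensored with a nonnegative tensor of mass $p^*(y_j=a)$, so
$$\|H\mu_a\|\le8\kappa^3\eta/\pi_{\min}.$$
Now $H\mu_a=X\mu_a-\xi\mu_a$ for some scalar $\xi$, and $\mathbf 1^\top H\mu_a=d_a-\xi$. Hence $\|X\mu_a-d_a\mu_a\|\le2\|H\mu_a\|$. This holds for each $a$, so
$$M^{-1}XM=\operatorname{diag}(d)+\mathcal E,\qquad\|\mathcal E\|\le\zeta:=\frac{16\kappa^3\eta}{\lambda\pi_{\min}}.$$

**Estimating $M$.** Let $\gamma=\lambda/k^3$. Then $\epsilon_1=8\zeta/\gamma$ and $\zeta\le\gamma/(16k)$. For $a\ne b$ we have $\|\mu_a-\mu_b\|\ge2\lambda$, so some coordinate of the difference has size at least $2\lambda/k$. It follows that $\mathbf P[|d_a-d_b|<\gamma]\le1/(2k^2)$. All gaps of $d$ are thus at least $\gamma$ with probability at least $3/4$. With probability $1-\delta/3$, this happens in some trial at every midpoint.

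By Gershgorin's theorem, the eigenvalues of $X$ can be matched to the $d_a$ within $2k\zeta$. In the selected trial, the gaps of $d$ are therefore at least $\gamma-8k\zeta\ge\gamma/2$. The discs of radius $\zeta$ about the $d_a$ are then disjoint, and each contains exactly one eigenvalue $\hat d_a$, which is real.

Let $w$ be a corresponding eigenvector of $\operatorname{diag}(d)+\mathcal E$, with $\|w\|=1$. From $(d_b-\hat d_a)w_b=-(\mathcal Ew)_b$ we get $r:=\sum_{b\ne a}|w_b|\le3\zeta/\gamma$. Therefore
$$\Big\|\frac{w}{\mathbf 1^\top w}-e_a\Big\|\le\frac{2r}{1-2r}\le\frac{8\zeta}{\gamma}.$$
Since $M$ is column-stochastic, $\|\hat M-M\|\le\epsilon_1$ after ordering the columns. In particular, $\|\hat M^{-1}\|\le2/\lambda$ and $\|\hat M^{-1}M-I\|\le2\epsilon_1/\lambda$.

**Estimating the weights.** Let $Y_a$ act on $S$, with $Y_aP=ZP$ and $\|Y_a\|\le\kappa$. The vector $\omega=Y_a^\top\mathbf 1/p^*(y_j=a)$ is feasible in step 4, and $Q_j\omega=\mu_a$. For any feasible vector, the empirical and exact objectives differ by at most $\epsilon_1+\kappa\eta/\pi_{\min}\le2\epsilon_1$. Hence $\|Q_j\hat\omega_{j,a}-\mu_a\|\le4\epsilon_1$. The vector $\nu_{j,a}=M^{-1}Q_j\hat\omega_{j,a}$ is thus within $\epsilon_2:=4\epsilon_1/\lambda$ of $e_a$.

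Since $x_j$ and $x_S$ are independent given $y_j$, every bounded $\phi$ satisfies
$$\mathbf E\big[\phi(x_j)\langle\hat\omega_{j,a},h_S(x)\rangle\big]=\sum_c\nu_{j,a}(c)\,\mathbf E[\phi(x_j)\mid y_j=c].$$

**Estimating the risk.** For $a,b,c\in[k]^C$, let $\Phi(a,b,c)=\mathbf E\big[\mathbb 1[y_C=b]\,f(x',a)\big]$. Here $x'$ is $x$ with each coordinate $j\in C$ redrawn independently from $p^*(x_j\mid y_j=c_j)$. Then $|\Phi(a,b,c)|\le p_C(b)$ and $\sum_b\Phi(b,b,b)=\mathbf E[f]$. With estimated parameters, the mean of (3) is
$$\sum_{a,b,c}\Phi(a,b,c)\prod_{j\in C}(\hat M_j^{-1}M_j)_{a_jb_j}\,\nu_{j,a_j}(c_j).$$
Fix $b$. As an array in $(a,c)$, the product is within $\ell^1$-distance $(1+\epsilon_2)^{2s}-1\le\epsilon/2$ of the point mass at $(b,b)$. So the bias is at most $\epsilon/2$.

Expression (3), and hence its average over the loss terms, is at most $(2\kappa/(\lambda\pi_{\min}))^s$ in absolute value. With the stated sample size, Hoeffding's inequality bounds the sampling error by $\epsilon/2$ with probability $1-\delta/3$. ∎

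## B Proof of Theorem 2

Let $\mathcal D$ denote the diagonal matrices. For a competing model with channels $M_v'$, put $T_v=(M_v')^{-1}M_v$ and $\mathcal D'_v=T_v^{-1}\mathcal DT_v$. It suffices to show that $\mathcal D_v'=\mathcal D$. In that case $T_v$ is *monomial*, meaning that it has one nonzero entry in each row and column. Its columns sum to one, so it is a permutation.

**Reduction to the tangent space.** Consider the polynomial map
$$(\psi,M)\mapsto M_V\prod_{uv\in E}\psi_{uv},$$
where the potentials have nonzero complex entries and $M_v\in GL_k(\mathbf C)$. By generic smoothness (Hartshorne, 1977, Corollary III.10.7), the closure of the image has a dense Zariski-open smooth subset over which the differential, at every preimage, maps onto the tangent space. The largest such subset is invariant under $GL_k(\mathbf C)^V$. Its preimage is therefore $\Omega\times GL_k(\mathbf C)^V$ for a nonempty Zariski-open set $\Omega$.

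Let $\psi\in\Omega$ and $p=\prod\psi_{uv}$. After absorbing a normalizing constant into $\psi'$, both $(\psi,I)$ and $(\psi',T^{-1})$ map to $p$. The two differentials thus have the same image $\mathcal T$. The first shows that $\mathcal T$ is spanned by the tensors $X_vp$, for arbitrary matrices $X$, and $\phi(y_u,y_v)\,p$, for $uv\in E$. The second shows that
$$X_iX'_j\,p\in\mathcal T\qquad\text{for all }ij\in E,\ X\in\mathcal D'_i,\ X'\in\mathcal D'_j.\tag{4}$$

A maximum cut of $G$ contains at least half of the edges at each vertex. So $G$ has a spanning triangle-free subgraph $H$ of minimum degree at least $4$. Fix an edge $ij$ of $H$. Let $\mathcal B$ be a basis of the traceless matrices consisting of the $E^{cd}=e_ce_d^\top$ with $c\neq d$, and $k-1$ diagonal matrices.

*Claim.* For $\psi$ in a nonempty Zariski-open set, the following functions of $y$ are linearly independent modulo sums of functions of two coordinates:

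- $(E^{cd}_lp)/p$, for $l\in V$ and $c\ne d$;
- $(B_iB'_jp)/p$, for $B,B'\in\mathcal B$ not both diagonal.

Given the claim, take nonzero traceless $X$ and $X'$ in (4), and expand them in $\mathcal B$. The claim forces $X\otimes X'\in\mathcal D\otimes\mathcal D$, so $X'$ is diagonal. Hence $\mathcal D'_j=\mathcal D$. Every vertex lies on an edge of $H$, and the real points of a proper algebraic subset form a null set. This proves the theorem.

**Proof of the claim.** Linear independence is an open condition, so one example suffices. Take $\psi\equiv1$ on $ij$ and outside $H$. On the other edges, take $\psi(a,b)=w$ if $a=b$ and $1$ otherwise. After rescaling, as $w\to\infty$, the function $(E_l^{cd}p)/p$ tends to
$$F_l^{cd}=\mathbb 1[y_l=c]\prod_u\mathbb 1[y_u=d].$$
Here $u$ ranges over the neighbors of $l$ in $H-ij$, of which there are at least three. Since $\psi_{ij}\equiv1$, we also have $(B_iB_j'p)/p=(B_ip/p)(B'_jp/p)$. It is enough to prove independence of the limits.

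For each $l$, choose two of these neighbors. Let $\partial_l$ center a function, with respect to the uniform distribution, in $y_l$ and in each of the two chosen coordinates. The functions $\partial_lF_l^{cd}$, for $c\ne d$, are independent. Indeed, a third neighbor separates the values of $d$, and for fixed $d$ the centered indicators of the states $c\ne d$ are independent.

The operator $\partial_l$ annihilates functions of two coordinates. As $H$ has no triangle, it also annihilates every function of $y_{N_H[l']}$ with $l'\ne l$.

Apply $\partial_i\partial_j$ to a linear relation. Only the terms $F_i^{cd}F_j^{c'd'}$ survive. Their two factors involve disjoint coordinates, so their coefficients vanish. Next apply $\partial_l$, for each $l$ in turn. For $l\notin\{i,j\}$, only the $F_l^{cd}$ survive. For $l=j$, the survivors are $F_j^{cd}$ and $D(y_i)F_j^{cd}$, with $D\in\mathcal B$ diagonal. Their images are independent because $F_j^{cd}$ does not involve $y_i$. The case $l=i$ is symmetric, so all coefficients vanish. ∎

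## C Proof of Theorem 3

**Preliminaries.** All finite marginals of a regular field are strictly positive. If a finite set $U$ contains a set $A$ and all neighbors of $A$, then
$$p_U(y)=r(y_{U\setminus A})\prod_{e\,:\,e\cap A\ne\emptyset}\psi_e(y)\qquad\text{for some }r>0.\tag{5}$$
This holds because changing one coordinate in $A$ does not change the ratio of $p_U$ to the product. Each $K_z^{ij}$ is $\psi_{ij}$ with its rows and columns rescaled, so it is invertible, and Lemmas 1 and 2 apply.

We will use two facts about matrices.

- **(F1)** A monomial matrix whose eigenvalues are all positive is diagonal. A cycle of length $\ell\ge2$ would contribute all the $\ell$th roots of a nonzero number.
- **(F2)** A diagonal matrix with a strictly positive eigenvector is scalar.

Let $\mathcal D$ denote the diagonal matrices, let $\mathcal D'_v=T_v^{-1}\mathcal DT_v$, and write $N'$ for neighborhoods in $G'$. Call $v$ *good* if $\mathcal D'_v=\mathcal D$. As in Appendix B, this means that $T_v$ is a permutation. The theorem follows from the next two lemmas.

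**Lemma 3.** *If $i$ is good, then $N(i)=N'(i)$ and every neighbor of $i$ is good.*

*Proof.* Rename states so that $T_i=I$. Let $p^b$ and $q^b$ be the measures on the other coordinates obtained by restricting to $y_i=b$. They are related by the remaining $T_v$. Up to normalization they are Markov on $G-i$ and $G'-i$, and Lemmas 1 and 2 apply to them.

Fix $a\ne b$. By (5), $p^a=(\bigotimes_lD_l)\,p^b$, where
$$D_l=\operatorname{diag}\big(\psi_{il}(a,\cdot)/\psi_{il}(b,\cdot)\big)$$
for $l\in N(i)$, and $D_l=I$ otherwise. The same identity for $q$ gives $p^a=(\bigotimes_lE_l)\,p^b$, where $E_l\in\mathcal D_l'$ has positive eigenvalues and equals $I$ outside $N'(i)$. Since the potentials are invertible, $D_l$ is non-scalar exactly on $N(i)$, and $E_l$ is non-scalar exactly on $N'(i)$.

Put $W_l=D_l^{-1}E_l$. Then $W=\bigotimes_lW_l$ fixes $p^b$. We show that every $W_l$ is scalar.

*Vertices with two neighbors in $G-i$.* Such a vertex $l$ has two disjoint branches in $G-i$. Any diagonal $D$ at $l$ transfers to the first. Conjugation by the product operator $W$ preserves the coordinates on which an operator acts, so $W_lDW_l^{-1}$ also transfers to the first branch. By Lemma 2 it is diagonal. Hence $W_l$ is monomial, and so is $E_l=D_lW_l$. By (F1), both are diagonal.

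*The remaining vertices.* These form the set $A$ of neighbors of $i$ that have degree two in $G$. Let $u(l)$ be the other neighbor of $l\in A$. By the girth condition, the $u(l)$ are distinct and lie outside $N[i]$. By (5), for large $U$,
$$p_U^b(y)=r(y_{U\setminus A})\prod_{l\in A}\phi_l(y_l,y_{u(l)}),$$
where each $\phi_l$ is positive and invertible. Once we fix the coordinates outside $A$, the equation $Wp^b=p^b$ becomes an equality of nonzero rank-one tensors. So there are numbers $\mu_l(c)$ with
$$W_l\,\phi_l(\cdot,c)=\mu_l(c)\,\phi_l(\cdot,c),\qquad\prod_{v\notin A}(W_v)_{y_vy_v}\prod_{l\in A}\mu_l(y_{u(l)})=1\ \text{ for all }y.$$
It follows that $W_v$ is scalar for $v\notin A\cup u(A)$, and that $\operatorname{diag}(\mu_l)\propto W_{u(l)}^{-1}$. For $l\in A$ and $u=u(l)$, we therefore have
$$W_l\,p^b\ \propto\ W_u^{-1}p^b.\tag{6}$$

Suppose that $W_l$ is not scalar. Then $\mu_l$ is not constant, so $E_u=W_u$ is not scalar, and $u\in N'(i)$. By (F2), $W_l$ is not diagonal, so $E_l\ne I$ and $l\in N'(i)$. Let $l'\neq i$ be another $G'$-neighbor of $l$. Since $G'$ has girth at least five, $u\notin N'[l']$.

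By (6), $W_l$ transfers to $\{u\}$. Lemma 2, applied to $q^b$, now gives $W_l\in\mathcal D'_l$. In the coordinates of $q$, both operators in (6) are then diagonal. They act at different vertices and $q^b$ is positive, so both are scalar. This is a contradiction. Hence $W_l$ is scalar, and so is $W_{u(l)}$.

We have shown that $E_l\propto D_l$ for all $l$ and all $a\ne b$. Thus $N(i)=N'(i)$. For $l\in N(i)$ and fixed $b$, the matrices $D_l$ for $a\ne b$, together with $I$, span $\mathcal D$. They all lie in $\mathcal D'_l$, so $l$ is good. ∎

**Lemma 4.** *Every connected component of $G\cup G'$ contains a good vertex.*

*Proof.* Let $d$ be the largest degree, in either graph, of a vertex in the component. Exchanging $p$ and $q$ if necessary, let $j$ have degree $d$ in $G$. Suppose that $j$ is not good.

*The configuration.* Take two $G'$-branches at $j$. They are disjoint, each has at most $d$ vertices, and every $X\in\mathcal D'_j$ transfers to both. Some such $X$ is not diagonal. By Lemma 2, each of the two sets meets all $d$ of the pairwise disjoint $G$-branches at $j$. Each set therefore consists of exactly one vertex from every $G$-branch. One of the two sets, which we call $S$, contains at most $d/2$ vertices of $N(j)$.

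From now on, adjacency refers to $G$. Define
$$I=S\cap N(j),\qquad J=N(j)\setminus S,\qquad L=S\setminus N(j).$$
Let $O$ consist of the neighbors of $S$ outside $S\cup N[j]$. We have $|J|\ge d/2\ge1$. The edges between $J$ and $S$ form a perfect matching of $J$ with $L$. The sets $O_r=N(r)\setminus\{j\}$, for $r\in I$, are nonempty disjoint subsets of $O$.

For a configuration $w$ of $S$ and a state $c$ of $j$, put
$$\Lambda_{w_I}(c)=\prod_{r\in I}\psi_{jr}(c,w_r),\qquad\Gamma_{y_J}(c)=\prod_{i\in J}\psi_{ji}(c,y_i).$$
Let $\chi_{w_L}(y_J)$ be the product of the potentials on the matching. As $w_L$ varies, these form a basis for the functions of $y_J$. Let $g_w(y_O)$ be the product of the potentials between $S$ and $O$.

Fix $X\in\mathcal D'_j$, and write out $X_jp=Y_Sp$ using (5) with $A=S\cup\{j\}$. The factor $r$ in (5) cancels. The potentials inside $S$ can be removed by conjugating $Y$ by a diagonal matrix. For all $w$, $y_J$ and $y_O$, this leaves an identity in $\mathbf R^k$:
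$$X(\Lambda_{w_I}\Gamma_{y_J})\;\chi_{w_L}(y_J)\,g_w(y_O)=\sum_{w'}Y(w,w')\,\Lambda_{w'_I}\Gamma_{y_J}\;\chi_{w'_L}(y_J)\,g_{w'}(y_O).\tag{7}$$
Products of vectors here are entrywise.

*If $Y(w,w')\ne0$, then $g_{w'}\propto g_w$.* Fix $w$ and $w'_L$. Divide (7) by $\Gamma_{y_J}$, and take the coefficient of $\chi_{w'_L}$. For some $t\in\mathbf R^k$ we obtain
$$t\otimes g_w=\sum_{w'_I}Y(w,w')\,\Lambda_{w'_I}\otimes g_{w'}.$$
We can write $g_{w'}=g^L\prod_{r\in I}g^r_{w'_r}$. Here $g^L$ is a fixed product of positive functions of single coordinates, and $g^r_a=\prod_{o\in O_r}\psi_{ro}(a,y_o)$. For each $r$, the $k$ functions $g_a^r$ are independent. So the $g_{w'}$ in the sum are independent.

If $t=0$, all the coefficients $Y(w,w')$ in the sum vanish. Otherwise there is a unique expansion $g_w=\sum_{w'_I}\nu(w'_I)\,g_{w'}$, and
$$Y(w,w')\,\Lambda_{w'_I}=\nu(w'_I)\,t.\tag{8}$$
The function $g_w/g^L$ is a product over coordinates, and the $O_r$ are disjoint. Hence $\nu$ is a rank-one tensor, and its support is a product set. If the support had more than one point, it would contain two points differing in a single coordinate $r$. By (8), their vectors $\Lambda$ would both be proportional to $t$, contradicting the invertibility of $\psi_{jr}$. The support is therefore a single point, which proves the assertion. (When $I$ is empty, the sum has only one term.)

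*Extreme configurations.* In the space of functions of $y_O$ modulo constants, write $\log g_w=\sum_{r\in S}\gamma_r(w_r)$, where $\gamma_r$ collects the edges at $r$. For each $r\in I$, the $k$ points $\gamma_r(a)$ are distinct. Choose a linear functional $\ell$ that separates them for every $r\in I$.

Let $w$ maximize $\ell(\gamma_r(w_r))$ in every coordinate $r\in S$, or else minimize it in every coordinate. If $g_{w'}\propto g_w$, then $w'$ attains the same extreme value of the sum, so $w'_I=w_I$. The right side of (7) is then a multiple of $\Lambda_{w_I}\Gamma_{y_J}$. The choice of $w$ did not depend on $X$. Thus, for both extreme choices of $w$ and for every $y_J$, the positive vector $\Lambda_{w_I}\Gamma_{y_J}$ is a common eigenvector of $\mathcal D'_j$.

*The contradiction.* The common eigenvectors of $\mathcal D_j'$ lie on $k$ lines. Fix $i\in J$ and vary $y_i$ alone. This gives a basis of positive vectors, one on each line.

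Now change the state of one other neighbor of $j$. If $|J|\ge2$, change another coordinate of $y_J$. Otherwise $d=2$ and $I=\{r\}$, and we pass from the maximizing $w$ to the minimizing one, which changes $w_r$. In either case the basis is multiplied by a positive diagonal matrix $F$, which is not scalar because the potentials are invertible.

The new basis also lies on the $k$ lines, so $F$ permutes these lines. By (F1), applied in that basis, $F$ fixes each line. By (F2), $F$ is scalar, a contradiction. ∎

## D Proof of Theorem 4

Constants in this section depend only on $k,\Delta,\beta,\lambda$. Call potentials and column-stochastic channels *admissible* if they satisfy the bounds in Assumption 2. They range over compact sets. Every single-site conditional probability is at least $b=e^{-2\beta\Delta}/k$.

For any constants $s_0$ and $\eta>0$, a union bound shows that $O(\log(2n/\delta))$ samples give $\|\hat P_U-P_U\|\le\eta$ for all $|U|\le s_0$, with probability $1-\delta/3$. We work on this event, with $s_0$ large and $\eta$ small enough for the steps below. In particular, the sets $U$ may be chosen using the data.

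**Finding a sparse supergraph.** Fix $i$. For $S\subseteq V\setminus\{i\}$ and $l\notin S\cup\{i\}$, define
$$\operatorname{dep}(l\mid S)=\mathbf E_{y_S}\big\|p(y_i,y_l\mid y_S)-p(y_i\mid y_S)\,p(y_l\mid y_S)\big\|.$$

**Lemma 5** (cf. Bresler, 2015; Hamilton et al., 2017)**.** *There is a constant $c_0>0$ such that, if $N(i)\not\subseteq S$, then $\operatorname{dep}(l\mid S)\ge c_0$ for some $l$.*

*Proof.* Let $y$ and $y'$ be copies of the labels that agree on $S$ and are independent given $y_S$. Let $\mu_y$ be the conditional law of $y_i$ given $y_{N(i)}$. The log-normalizers of $\mu_y$ and $\mu_{y'}$ have the same mean, so
$$\mathbf E\,\mathrm{KL}(\mu_y\|\mu_{y'})=\sum_{l\in N(i)\setminus S}\mathbf E\big[\log\psi_{il}(y_i,y_l)-\log\psi_{il}(y_i,y_l')\big]\le\beta\sum_{l\in N(i)\setminus S}\operatorname{dep}(l\mid S).$$
With probability at least $b^{2\Delta}$, the copies differ at exactly one neighbor of $i$. Then $\mu_y\ne\mu_{y'}$, because the potentials are invertible. By compactness, the divergence on this event is at least a positive constant. ∎

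Define $\operatorname{dep}'$ by applying $M_l$ to coordinate $l$ inside the norm. Then $\lambda\operatorname{dep}\le\operatorname{dep}'\le\operatorname{dep}$. Start from $S=\emptyset$, and repeatedly add the vertex with the largest estimate of $\operatorname{dep}'$.

Suppose that the estimates are accurate to $\lambda c_0/4$. While $N(i)\not\subseteq S$, the added vertex has $\operatorname{dep}\ge\lambda c_0/2$. By Pinsker's inequality, adding it raises the mutual information between $y_i$ and $y_S$ by at least $(\lambda c_0)^2/8$. This information is at most $\log k$. Hence $S\supseteq N(i)$ after
$$\tau=\lceil8\log k/(\lambda c_0)^2\rceil+1$$
steps, or sooner if the vertices run out.

The quantity $\operatorname{dep}'(l\mid S)$ is a function of $M_{S\cup\{i\}}^{-1}P_{S\cup\{i,l\}}$. Since $p(y_S)\ge b^\tau$, this function is uniformly Lipschitz near the true tensor. It is therefore enough to know the channels on $S\cup\{i\}$ to a small constant accuracy.

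Take a finite net of admissible channels at that accuracy. Run the search once for each $(\tau+1)$-tuple from the net, using the first entry for $i$ and entry $t+1$ for the $t$th vertex added. Abandon any run that divides by zero. The $t$th choice depends only on the first $t$ entries, so by induction some tuple is accurate throughout its own run.

The union of the outputs is a list of constant size containing $N(i)$. Join two vertices if each is on the other's list. In time $O(n^2m)$, this gives a graph $G^+\supseteq G$ whose degree is at most a constant $\Delta_1$.

**Local fits.** Let $B$ be the ball of radius $\rho$ about a vertex $o$ in $G^+$. Call a vertex *interior* if its distance from $o$ is less than $\rho$. A *$\rho$-fit* at $o$ consists of:

- a spanning subgraph of $G^+[B]$ with girth at least five and maximum degree at most $\Delta$, in which every interior vertex has degree at least two;
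- admissible potentials on this subgraph, and admissible channels $M'_v$ on $B$;
- a law $q$ on $[k]^B$ whose single-site conditionals at interior vertices are those given by the potentials.

The *moment* of the fit is $M'_Bq$. The true model restricts to a $\rho$-fit with moment $P_B$.

**Lemma 6.** *There is a constant $\rho$ such that, in any graph $G^+$ of degree at most $\Delta_1$, two $\rho$-fits at $o$ whose moments are within $1/\rho$ give $o$ the same neighbors.*

*Proof.* Otherwise, take a counterexample for each $\rho$, and number its vertices in breadth-first order from $o$. At each fixed radius there are finitely many possibilities for the ball and its two subgraphs. The potentials, channels and marginals on that ball range over compact sets. Along a diagonal subsequence, the graphs stabilize at every radius and all these quantities converge.

The limiting marginals are consistent and satisfy the single-site equations at every vertex. They therefore define two regular fields $p$ and $q$ on a countable set, with admissible channels $M$ and $M'$. Marginalization does not increase the $\ell^1$-norm, so $M_Up_U=M'_Uq_U$ for every finite $U$. The two graphs still differ at $o$, which contradicts Theorem 3. ∎

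**Recovering the graph.** There are finitely many shapes of a ball of radius $\rho$. For each shape, fix a finite list of fits whose moments come within $1/(4\rho)$ of the moment of every fit. These lists do not depend on $n$.

At each $o$, select the listed fit whose moment is closest to $\hat P_B$. If $\eta\le1/(4\rho)$, this moment is within $3/(4\rho)$ of $P_B$. By Lemma 6, the selected fit gives $o$ its true neighbors. This recovers $G$ in further time $O(nm)$.

**Recovering the parameters.** Every vertex of $G$ is a midpoint. Condition (1) holds with $\pi_{\min}=b$ and a constant $\alpha$, since $K_z^{ij}$ is $\psi_{ij}$ rescaled by diagonal matrices whose entries lie between positive constants. Theorem 1, applied to fresh samples, gives every $M_v$ to error $c\epsilon$ for any chosen constant $c>0$.

With the stated sample size, $\hat M_{N[v]}^{-1}\hat P_{N[v]}$ is then within $O(c\epsilon)$ of $p_{N[v]}$ for every $v$, except with total probability $2\delta/3$. The entries of $p_{N[v]}$ are at least $b^{\Delta+1}$. For small enough $c$, normalizing therefore gives each conditional distribution to error $\epsilon$. ∎
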